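# The smoothed number of bases needed to solve a family of linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem of order $n$ has $2^n$ complementary bases. We ask how many of them are needed to solve every solvable member of a family of problems. The family has bounded data, depends Lipschitz continuously on $d$ parameters, and is fixed in advance. One Gaussian perturbation with standard deviation $\sigma$ is then added to all entries of the matrices and vectors. For fixed $d$, with $1/\sigma$ and the Lipschitz constant polynomial in $n$, we prove that $n^{O(d\log n/\log\log n)}$ bases suffice with high probability. The matrices need not belong to any special class. For every fixed $d\ge2$ the order of the exponent is best possible: it is attained for $\sigma=n^{-101}$ and infinitely many $n$. The upper bound concerns the existence of the bases, not the cost of finding them.

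*Key words:* Linear complementarity problem, restarts, parametric programming, smoothed analysis.

## 1. Introduction

Given an $n\times n$ matrix $M$ and an $n$-vector $q$, the *linear complementarity problem* LCP$(q,M)$ asks for a pair $(w,z)$ with

$$w=Mz+q,\qquad w\ge0,\qquad z\ge0,\qquad w^{\mathrm T}z=0. \tag{1.1}$$

Such problems often come in families. Mathiesen [11], for instance, computes an economic equilibrium by solving one linearization of the model after another. With this application in view, Kremers and Talman [8] modified the algorithm of Lemke [9] so that it can start at any nonnegative point. Their expectation was that the work done on one problem would typically leave little to do on a nearby problem.

Behind this expectation lies a question that does not depend on the pivoting rule. How many different complementary bases does it take to solve a whole family? Every method has to produce at least that many. Conversely, a list of that many bases contains a perfect starting basis for each solvable member.

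In the worst case the number is exponential, even along a line segment and even for linear programs (Murty [14]). Small random perturbations change this for some classes of problems. Spielman and Teng [15] obtain a polynomial bound for linear programs with a one-parameter objective. Moitra and O'Donnell [12] bound the expected number of Pareto optima of a zero-one problem by a polynomial for any fixed number of objectives. Polynomial conditioning results are known for zero-one optimization [2] and for zero-sum games [1].

These results use convexity or a fixed discrete set of candidates. For an arbitrary matrix, problem (1.1) has neither, and deciding its solvability is NP-complete [3]. The precision bounds for recognition problems in [6] require polynomially many defining polynomials, whereas (1.1) involves exponentially many minors. The enumeration method for parametric problems in [4] requires a sufficient matrix, and its running time is expressed in terms of the number of regions. We know of no earlier subexponential bound for arbitrary matrices.

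We show that the smoothed number of bases is quasi-polynomial. The bound covers every solvable member of the family, including the degenerate ones, and the solutions are exact. We also show that with two or more parameters no polynomial bound holds, and that the exponent $\log n/\log\log n$ in our bound is the right one.

Several ideas in the proofs have earlier sources. Moving the data in favour of one candidate belongs to the tradition of the isolation lemma [13]. Log-Lipschitz densities are used in smoothed analysis in [5] and, together with such moves, in [10]. Lemma 4.1 is a form of the winner and loser gap estimates of Beier and Vöcking [2]. The repeated conversion of many small numbers into fewer and much smaller ones in Section 4 recalls the differencing method [7].

Section 2 states the bounds and translates the question into one about simplices. The steps of the upper bound are taken in Section 3. Section 4 deals with sharpness, and Section 5 contains two examples.

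## 2. The bounds

We write $W=(M,q)$ for the data and measure distances between data by the largest difference of entries. The norm $|\cdot|$ of a vector is Euclidean. Logarithms have base 2, $n\ge16$, and $C,C_0,C_1$ denote absolute constants. The value of $C$ may change from line to line.

**Definition 2.1.** A *basis* selects one variable from each pair $\{w_i,z_i\}$. It *solves* (1.1) if there is a solution in which all other variables vanish. For a set $\mathscr F$ of data, $\beta(\mathscr F)$ is the least number of bases such that every solvable member of $\mathscr F$ is solved by one of them.

Let $G$ be an $n\times(n+1)$ matrix of independent standard normal variables, and put $\mathscr F+\sigma G=\{W+\sigma G\mid W\in\mathscr F\}$. The set $\mathscr F$ does not depend on $G$.

**Theorem 2.1.** *There is a constant $C$ with the following property. Let $0<\sigma\le1$, $0<\eta<1$ and $\delta=(\sigma/n)^{C\log n/\log\log n}$. Let $\mathscr F$ be a set of data with entries in $[-1,1]$ that contains a $\delta$-net of $Z$ points. Then, with probability at least $1-\eta-e^{-n}$,*

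$$\beta(\mathscr F+\sigma G)\le\big(Z/(\eta\delta)\big)^{C}.$$

The image of a $d$-dimensional unit cube under a map with Lipschitz constant $\ell\ge1$, in the maximum norms, contains a $\delta$-net of at most $(2\ell/\delta)^d$ points. This gives the following bound.

**Corollary 2.1.** *If $\mathscr F$ is such an image and has entries in $[-1,1]$, then, with probability at least $1-\eta-e^{-n}$,*

$$\beta(\mathscr F+\sigma G)\le(\ell^d/\eta)^{C}\,(n/\sigma)^{Cd\log n/\log\log n}.$$

**Theorem 2.2.** *Fix $d\ge2$. For infinitely many $n$ there is a family $\mathscr F$, in which $d$ components of $q$ range over $[-1,1]$ and all other data are fixed numbers in $[-1,1]$, such that for $\sigma=n^{-101}$*

$$\beta(\mathscr F+\sigma G)\ge n^{(d-1)\log n/\log\log n}$$

*with probability tending to one.*

We prepare the proof of Theorem 2.1 by writing the equations in homogeneous form, $w-Mz-qx_*=0$. There are now $N=2n+1$ variables. Here and in Section 3 we add $x_*$ to every basis, so that a basis consists of $n+1$ columns of $[I,-W]$.

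It is convenient to make all columns random. Fix $\bar W$ with entries in $[-1,1]$, let $G'$ be an independent standard normal $n\times n$ matrix, and put

$$A=n^{-2}\big(I+G'/(4n^2)\big)\,[\,I,\,-(\bar W+\sigma G)\,]. \tag{2.1}$$

The left factor does not affect the solutions. The columns of $A$ are denoted by $a_j$.

Let $\mathscr K$ be the set of values of $A$ for which all entries of $G$ and $G'$ are at most $n$ in absolute value. We remove from $\mathscr K$ the null set on which some $n+1$ columns are affinely dependent. Up to a null set the event $A\in\mathscr K$ does not depend on $\bar W$, and it has probability at least $1-e^{-n}$. On $\mathscr K$ all columns have norm at most one. We write $\mathrm P^*$ and $\mathrm E^*$ for probabilities and expectations with the indicator of $\mathscr K$ inserted.

**Lemma 2.1.** *There is $\theta=(\sigma/n)^{C_0}$ such that the density $f$ of $A$ satisfies $f(A')\ge f(A)/2$ whenever $A\in\mathscr K$ and all columns of $A'-A$ have norm at most $\theta$. Consequently, if $U$ is a random matrix with columns of norm at most $\theta$, then for every event $\mathscr E$,*

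$$\mathrm P^*(\mathscr E)\le2\sup_{A_0}\mathrm P(A_0+U\in\mathscr E\cap\mathscr K). \tag{2.2}$$

**Proof.** Write $A=[X,Y]$ with $X$ square. Up to an additive constant,

$$\ln f=-8n^4\|n^2X-I\|_F^2-\frac{\|X^{-1}Y+\bar W\|_F^2}{2\sigma^2}-(n+1)\ln|\det X|.$$

Within column distance $n^{-4}$ of $\mathscr K$, the spectral norm of $n^2X-I$ is at most $1/2$. The gradient of $\ln f$ is therefore bounded there by a fixed power of $n/\sigma$. This proves the first statement.

Take $U$ independent of $A$. On $\mathscr K$ the density of $A+U$ is at least $f/2$, and conditioning on $A$ gives (2.2). □

We use (2.2) with vectors $u$ that are uniform in a ball of radius $r$ in $\mathbb R^n$. The volumes of unit balls satisfy $V_{i-1}/V_i\le i/2$. Hence the projection of $u$ on a $k$-dimensional subspace has density at most $(n/(2r))^k$. In particular,

$$\mathrm P(\operatorname{dist}(u,L)\le s)\le(ns/r)^k \tag{2.3}$$

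for an affine subspace $L$ of codimension at least $k$.

Each basis $B$ determines the simplex with vertices $a_j$, $j\in B$. Let $h_j(B)$ be the distance from $a_j$ to the hyperplane through the other vertices. The $j$th barycentric coordinate is an affine function with gradient of norm $1/h_j(B)$.

**Definition 2.2.** A basis is *$\delta$-near* if its simplex is within distance $\delta$ of the origin. It is *$\delta$-deep* if its simplex contains the ball of radius $\delta$ about the origin. It is *$(k,\lambda)$-degenerate* if a nonempty face with $n+1-k$ vertices is within distance $\lambda$ of the origin. The number of $\delta$-near bases is $\nu(\delta)$.

**Lemma 2.2.** *Let $A\in\mathscr K$ and let $W'$ be within distance $\delta$ of $\bar W+\sigma G$. Every $\delta$-deep basis solves $W'$, and every basis that solves $W'$ is $\delta$-near.*

**Proof.** Substituting $W'$ in (2.1) moves each column by less than $\delta$. A basis that solves $W'$ has the origin in its moved simplex, so it is $\delta$-near.

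For a $\delta$-deep basis the support function of the moved simplex is still positive. The origin is then an interior point. Dividing its barycentric coordinates by the coordinate of $x_*$ gives a solution. □

It remains to show that, except with very small probability, there is a deep basis or there are few near bases.

## 3. The steps of the upper bound

We pass through a decreasing sequence of distances. A bound on the number of near bases at one distance limits the degeneracy at a smaller distance. In the absence of deep bases, limited degeneracy then gives a much better bound on the number of near bases.

Put $\Theta=n/\theta$. We repeatedly use that, given a basis $B$, another basis $B'$ is determined by either of the sets $B\setminus B'$ and $B'\setminus B$.

**Lemma 3.1.** *If $0<2\lambda\le\Lambda\le\theta$ and $k\ge1$, then*

$$\mathrm P^*\big(\nu(\Lambda)\le t\text{ and some basis is }(k,\lambda)\text{-degenerate}\big)\le2t\,(8n^2\lambda/\Lambda)^k.$$

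**Proof.** In (2.2), translate all columns by one vector $u$, uniform in the ball of radius $\Lambda/4$. Fix $A_0$ and suppose that the event occurs for some value $u_0$. A basis that is $\lambda$-near for any value of $u$ is $\Lambda$-near at $u_0$. So at most $t$ bases need to be considered.

Each has at most $(2n)^k$ faces of the required size, whose affine hulls have codimension $k$. By (2.3), each face comes within $\lambda$ of the origin with probability at most $(4n\lambda/\Lambda)^k$. □

Simplices with a small height need separate treatment. The next two lemmas show that they are unlikely to account for a large number of near bases. Put

$$\gamma=\frac{\theta}{16nN},\qquad H=\frac{768n}{\gamma^2\theta},\qquad \varepsilon=\frac1{160N^2H^2}.$$

For a column $j$ and numbers $c\in[0,1]$ and $r>0$, let $\mathscr C(j,c,r)$ consist of the bases $B\ni j$ that support a vector $x\ge0$ with $\sum_lx_l=1$, $x_j=c$ and $|Ax|\le r$.

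**Lemma 3.2.** *Let $\mathscr C=\mathscr C(j,c,r)$ and $\varepsilon'>0$. Let $T_0\ge\max\{2,(2/(H\varepsilon'))^4\}$ be a power of two. The event that $|\mathscr C|\ge T_0$ and more than $H\varepsilon'|\mathscr C|$ members satisfy $h_j(B)\le\varepsilon'$ has $\mathrm P^*$-probability at most $C\gamma^{-1}T_0^{-1/4}$.*

**Proof.** It suffices to prove the bound $C\gamma^{-1}T^{-1/4}$ under the further condition $T\le|\mathscr C|<2T$, and to sum over the powers of two $T\ge T_0$. For $B\in\mathscr C$, let $L_B$ be the hyperplane through the vertices other than $a_j$, with unit normal $y_B$.

*Step 1: few columns lie near any $L_B$.* Let $l=\lceil\frac12\log T\rceil$. Fix a set $J$ of $l$ columns and move these independently and uniformly in balls of radius $\theta$. The members of $\mathscr C$ disjoint from $J$, and their hyperplanes, do not change. There are fewer than $2T$ of them if the condition on $|\mathscr C|$ is ever met.

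Apply (2.2) and (2.3), and sum over $J$. The probability that some $B\in\mathscr C$ has $l$ columns outside $B$ within distance $\gamma$ of $L_B$ is at most

$$4TN^l(n\gamma/\theta)^l=4T\,16^{-l}\le4/T.$$

We exclude this event.

*Step 2: the normals are spread out.* The hyperplanes meet the unit ball, so their offsets lie in $[-1,1]$. Suppose that the normals of $B$ and $B'$ differ by at most $\gamma/2$, and so do their offsets. Then all columns in $B'\setminus B$ lie within $\gamma$ of $L_B$. For a given $B$ there are at most $2^{l-1}\le\sqrt T$ such $B'$.

Let $s$ be the largest integer with $(24/\gamma)^s\le T^{1/4}$. If $s=0$, the desired bound is trivial. Otherwise, the unit ball of a subspace of dimension less than $s$ can be covered by $(24/\gamma)^{s-1}$ balls of radius $\gamma/8$. The interval $[-1,1]$ can be covered by at most $24/\gamma$ intervals of length $\gamma/2$. Hence at most $T^{3/4}$ members have their normal within $\gamma/8$ of that subspace.

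*Step 3: a moment estimate.* Call an ordered $s$-tuple of members *separated* if each normal is farther than $\gamma/8$ from the span of the preceding ones. We have $T^{3/4}\le H\varepsilon'T/2$. So on the event of the lemma, Step 2 gives at least $(H\varepsilon'T/2)^s$ separated tuples whose members all satisfy $h_j(B)\le\varepsilon'$.

Now add $(1-c)u$ to $a_j$ and $-cu$ to every other column, with $u$ uniform in the ball of radius $\theta$. This preserves $Ax$ whenever $\sum_lx_l=1$ and $x_j=c$. It therefore preserves $\mathscr C$, and it also preserves the normals. Relative to the other columns, $a_j$ moves by $u$.

For a separated tuple, the conditions $h_j(B)\le\varepsilon'$ confine the projection of $u$ on the span of the normals to a parallelepiped of volume at most $(16\varepsilon'/\gamma)^s$. They hold with probability at most $(8n\varepsilon'/(\gamma\theta))^s$. There are at most $(2T)^s$ tuples. Markov's inequality and (2.2) bound the remaining probability by

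$$2\Big(\frac{32n}{H\gamma\theta}\Big)^s=2\Big(\frac{\gamma}{24}\Big)^s\le48\gamma^{-1}T^{-1/4}.\qquad□$$

Call a basis *fat* if all its heights exceed $\varepsilon$. Let $\nu_{\rm f}(\delta)$ be the number of fat $\delta$-near bases.

**Lemma 3.3.** *For $0<\delta,p<1$,*

$$\mathrm P^*\Big(\nu(\delta)>2\nu_{\rm f}(2\delta)+\big(\Theta/(p\delta)\big)^C\Big)\le p.$$

**Proof.** Let $\kappa=\delta/(2N)$ and $r_i=\delta+2\kappa i$ for $0\le i\le N$. Apply Lemma 3.2 to all classes $\mathscr C(j,c,r_i)$ with $c$ a multiple of $\kappa$, both for $\varepsilon'=\varepsilon$ and for $\varepsilon'=1/(2H)$. Some $T_0\le(\Theta/(p\delta))^C$ makes the sum of the exceptional probabilities at most $p$. Suppose that no exception occurs and that $\nu(\delta)\ge1$.

As there are only $2^n$ bases, some $i<N$ satisfies $\nu(r_{i+1})\le2\nu(r_i)$. Let $B$ be $r_i$-near and $j\in B$. Transferring weight at most $\kappa$ from $j$ to another vertex shows that $B\in\mathscr C(j,c,r_{i+1})$ for some grid value $c$.

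A basis with $h_j(B)>1/(2H)$ can lie in $\mathscr C(j,c,r_{i+1})$ only if $c$ is within $4H\delta$ of the $j$th barycentric coordinate of the origin. This allows at most $20NH$ values of $c$. In a class of size at least $T_0$, such bases form at least half of the members, while at most a fraction $H\varepsilon$ have $h_j(B)\le\varepsilon$.

Summing over $j$ and $c$, the number of $r_i$-near bases that are not fat is at most

$$\frac{2NT_0}{\kappa}+40N^2H^2\varepsilon\,\nu(r_{i+1})\le\frac{2NT_0}{\kappa}+\frac{\nu(r_i)}2.$$

Thus $\nu(\delta)\le\nu(r_i)\le2\nu_{\rm f}(2\delta)+4NT_0/\kappa$. □

We next count the fat bases. For each of them we make a change of the data that favours it over its distant competitors.

**Lemma 3.4.** *There is a constant $C_1$ such that the following holds for $0<\delta\le\Theta^{-C_1}$ and $k\ge1$. If $\mathscr E$ is the event that no basis is $\delta$-deep and no basis is $(k,\Theta^{C_1}\delta)$-degenerate, then*

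$$\mathrm E^*[\nu_{\rm f}(\delta)\,1_{\mathscr E}]\le11\cdot2^k.$$

**Proof.** Put

$$\mu=\frac{4N\delta}{\varepsilon},\qquad t=\frac{\varepsilon\theta}{4N^2},\qquad \omega_0=\frac{4N\mu}{t},\qquad \lambda_0=4\omega_0+4N^2\mu.$$

For large $C_1$ we have

$$4N^2\mu+Nt\le\frac{\varepsilon\theta}{2N},\qquad \frac{N\lambda_0}{\varepsilon}\le\frac12,\qquad \frac{2N\lambda_0}{\varepsilon}\le\Theta^{C_1}\delta. \tag{3.1}$$

Let $x^B$ be the vector of barycentric coordinates of the origin for $B$, extended by zeros. If $B$ is fat and $\delta$-near, then $x^B_j\ge-\delta/\varepsilon\ge-\mu$. For a set $K$ of columns, let $\mathscr E_{B,K}$ be the part of $\mathscr E\cap\mathscr K$ on which $B$ is fat and $\delta$-near and $K=\{j\in B\mid x_j^B<\mu\}$.

Fix $K$. Let $v$ be one of the $N^{|K|}$ vectors that vanish outside $K$ and have $v_j\in\{4\mu,8\mu,\dots,4N\mu\}$ on $K$. Define the linear map $A\mapsto A'$ by

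$$A'=A\,\big(I-v\mathbf 1^{\mathrm T}+t\,\mathbf 1_K\mathbf 1_{B^c}^{\mathrm T}\big).$$

By (3.1), it moves the columns of a matrix in $\mathscr K$ by at most $\varepsilon\theta/(2N)$. Its Jacobian is $(1-\mathbf 1^{\mathrm T}v)^n\ge1/2$. By Lemma 2.1, the image of $\mathscr E_{B,K}$ has probability at least $\mathrm P(\mathscr E_{B,K})/4$.

We claim that, for fixed $K$, a matrix $A'$ lies in at most $2^k$ of these images as $(B,v)$ varies. Let $\mathscr D$ be the set of bases that contain $K$, are fat for $A'$, and give the origin barycentric coordinates at least $\mu/2$ for $A'$. This set depends only on $A'$ and $K$.

Suppose that $A'$ is the image of $A\in\mathscr E_{B,K}$. The simplex of $B$ has merely been translated by $-Av$, and its new coordinates are $(1-\mathbf 1^{\mathrm T}v)x^B+v$. Hence $B\in\mathscr D$. On $K$ these coordinates differ from $v$ by at most $\mu$, so $A'$ and $B$ determine $v$. The claim will therefore follow from $|\mathscr D|\le2^k$.

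Take $B'\in\mathscr D$ with coordinates $x'$ for $A'$, and let $\omega=\sum_{j\notin B}x_j'$. Then

$$x=x'-v+t\omega\mathbf 1_K$$

is supported on $B'$ and satisfies $Ax=0$.

*Case 1: $\omega\ge\omega_0$.* Then $x\ge x'$ and $\mathbf 1^{\mathrm T}x\le2$, so the barycentric coordinates of the origin for $B'$ and $A$ are at least $\mu/4$. For $A'$, the simplex of $B'$ contains a ball of radius $\varepsilon/N$ about its centroid. For $A$ it therefore contains a ball of radius $\varepsilon/(2N)$, and its heights are at least $\varepsilon/N$. The origin is at distance at least $\mu\varepsilon/(4N)=\delta$ from each facet. So $B'$ is $\delta$-deep, which is excluded on $\mathscr E$.

*Case 2: $\omega<\omega_0$.* The columns of $A'$ have norm at most 2, and $\omega_0\le1/2$. The face $B\cap B'$ is thus within $4\omega_0$ of the origin for $A'$, and within $\lambda_0$ for $A$. Since $B$ is fat,

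$$B\setminus B'\subseteq J:=\{j\in B\mid x_j^B\le\lambda_0/\varepsilon\}.$$

Delete the coordinates in $J$ from $x^B$ and normalize. This shows that the face $B\setminus J$ is within $2N\lambda_0/\varepsilon$ of the origin. By (3.1) and the definition of $\mathscr E$, we have $|J|<k$.

It follows that $|\mathscr D|\le2^{|J|}\le2^k$, as claimed. Consequently

$$\sum_B\mathrm P(\mathscr E_{B,K})\le4\cdot2^kN^{-|K|}.$$

Summing over $K$ and using $\sum_KN^{-|K|}=(1+1/N)^N<e$ completes the proof. □

**Proof of Theorem 2.1.** Let $r=\lceil\log n/\log\log n\rceil$ and $\delta_i=\theta\,\Theta^{-(C_1+4)i}$ for $0\le i\le r$. Let $0<p<1$. For a sufficiently large $C$, put

$$X=\big(\Theta/(p\delta_r)\big)^C,\qquad t_0=2^n,\qquad t_{i+1}=X\,t_i^{1/\log\Theta}.$$

We work on the event that no basis is $\delta_r$-deep. Trivially $\nu(\delta_0)\le t_0$.

Suppose that $\nu(\delta_i)\le t_i$, and take $k=\lceil\log(2t_i/p)/\log\Theta\rceil$. We make three deductions, each outside an event of $\mathrm P^*$-probability at most $p$.

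1. By Lemma 3.1 and $16n^2\Theta^{-4}\le1/\Theta$, no basis is $(k,2\Theta^{C_1}\delta_{i+1})$-degenerate.
2. By Lemma 3.4 and Markov's inequality, $\nu_{\rm f}(2\delta_{i+1})\le11\cdot2^k/p\le44\,t_i^{1/\log\Theta}/p^2$.
3. By Lemma 3.3, $\nu(\delta_{i+1})\le t_{i+1}$.

Since $\Theta\ge n$,

$$\log t_r\le n/(\log\Theta)^r+2\log X\le1+2\log X.$$

We have proved that

$$\mathrm P^*\big(\text{no basis is }\delta_r\text{-deep and }\nu(\delta_r)>2X^2\big)\le3rp. \tag{3.2}$$

Choose the constant in the theorem so large that $\delta\le\delta_r$. Apply (3.2), with $p=\eta/(3rZ)$, to each point $\bar W$ of the net, using the same $G$ and $G'$. With probability at least $1-\eta-e^{-n}$, each net point has a $\delta_r$-deep basis or at most $2X^2$ bases that are $\delta_r$-near. List one deep basis in the first case and all near bases in the second. By Lemma 2.2, $\beta(\mathscr F+\sigma G)\le2ZX^2$, which has the required form. □

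## 4. Sharpness issues

To prove Theorem 2.2 we need solutions that react to changes of $q$ far smaller than the noise. We arrange the variables in trees. Each level uses its variables to reduce the slacks at higher levels, and the reduced slacks become the values available to the next level. One additional row forces the best reduction. Each level multiplies the order of the problem by a power of $\log n$ and gains a power of $n$ in precision.

The reductions are zero-one knapsack problems. We say that a knapsack problem with nonnegative weights and capacity $R$ has *gap $s$* if two conditions hold. Its optimal set has weight at most $R-s$, and every other set of weight at most $R+s$ has profit at least $s$ below the optimum.

**Lemma 4.1** (cf. [2]). *Let all weights and profits be independent, and let those of item $b$ have densities at most $\phi_b$. For $0<s\le R$, the problem fails to have gap $s$ with probability at most $4s\sum_b\phi_b$.*

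**Proof.** Let $S^-$ and $S^+$ be the almost surely unique optimal sets for the capacities $R-s$ and $R+s$. For an item $b$, let $S_b$ be the best set avoiding $b$ for capacity $R-s$. Let $m_b$ be the least weight of a set that contains $b$ and has larger profit than $S_b$, or $\infty$ if there is none. Then $m_b$ is the weight of $b$ plus a quantity independent of that weight.

If $S^+\ne S^-$, then $S^+$ is heavier than $S^-$ and contains some $b\notin S^-$. For this item, $S_b=S^-$ and $R-s<m_b\le R+s$. Hence $\mathrm P(S^+\ne S^-)\le2s\sum_b\phi_b$.

Suppose next that the two best profits for capacity $R+s$ differ by less than $s$. Then, for some $b$, the best profits with and without $b$ differ by less than $s$. Conditioning on everything except the profit of $b$ bounds the probability of this by $2s\phi_b$. □

Let $D$ be a large integer and $m=D^4-1$. Take $d-1$ rooted trees whose roots have level $D$. A node $v$ of level $l(v)$ has, for each $0\le j<l(v)$, a group $\Gamma(v,j)$ of $m$ children of level $j$. Each tree has $(m+1)^D$ nodes. The indices of the problem are the nodes and one further index $0$. Put

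$$n=(d-1)D^{4D}+1,\qquad \tau=n^{-20}.$$

Then $D=(1+o(1))\log n/(4\log\log n)$.

For $b\in\Gamma(v,j)$, let $\varepsilon_b=\tau^2$ if $j=l(v)-1$, and $\varepsilon_b=\tau^3$ otherwise. Independently choose $u_b$ uniformly among the powers of two in $[\tau^4,n^{-3}]$, and $U_b,U_b'$ uniformly in $[0,1]$. Set

$$\alpha_b=u_b+\varepsilon_bU_b,\qquad \pi_b=u_b-\varepsilon_bU_b'.$$

For vectors $y$ and $z$ indexed by the nodes, define

$$R_{v,0}=y_v,\qquad R_{v,j+1}=R_{v,j}-\sum_{b\in\Gamma(v,j)}\alpha_bz_b,\qquad \rho_v=R_{v,l(v)},$$

$$c_{v,j}=R_{v,j}-\sum_{b\in\Gamma(v,j)}\pi_bz_b.$$

If $z\ge0$, then $c_{v,j}\ge R_{v,j+1}\ge\rho_v$. There are fewer than $n$ pairs $(v,j)$.

Let $Q$ be the box in which $y_v\in[0,1]$ at level 0 and $y_v\in[0,\tau]$ at the other levels. For $y\in Q$ we define the *greedy vector* $z(y)$ in the order $j=0,\dots,D-1$. For each $v$ with $l(v)>j$, solve the knapsack problem with items $b\in\Gamma(v,j)$, weights $\alpha_b\rho_b$, profits $\pi_b\rho_b$ and capacity $R_{v,j}$. Put $z_b=\rho_b$ for the selected items and $z_b=0$ for the others. This choice minimizes $c_{v,j}$. At the roots put $z_v=0$.

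Call $y$ *good* if, for every pair $(v,j)$, the knapsack problem has gap $n^{10}\tau^{2j+4}$ and $c_{v,j}\le n^2\tau^{2j+2}$. For good $y$ we have $0\le\rho_v\le n^2\tau^{2l(v)}$ at every node.

**Lemma 4.2.** *If $y$ is uniform in $Q$ and independent of the coefficients, then $y$ is good with probability $1-o(1)$.*

**Proof.** Let $s_{v,j}=\tau^{2j}$ if $j=l(v)$, and $s_{v,j}=\tau^{2j+1}$ if $j<l(v)$. For $b\in\Gamma(v,j)$ we have $s_{v,j+1}=\varepsilon_b\tau^{2j}\le s_{v,j}$.

Let $g_{v,j}$ be the supremum of the gaps of problem $(v,j)$, so that $g_{v,j}\le R_{v,j+1}$. The numbers $R_{v,j}$ and $\rho_b$ in this problem are independent of the coefficients of level $j$. Integrating the bound of Lemma 4.1, with $\phi_b=1/(\varepsilon_b\rho_b)$, gives conditionally on these numbers

$$\mathrm E\,g_{v,j}^{-1/2}\le R_{v,j}^{-1/2}+4\sum_{b\in\Gamma(v,j)}(\varepsilon_b\rho_b)^{-1/2}.$$

Starting from $\mathrm E(s_{v,0}/R_{v,0})^{1/2}=2$, induction yields

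$$\mathrm E(s_{v,j+1}/g_{v,j})^{1/2}\le2(4m+1)^{j+1}\le n^2.$$

By Markov's inequality, with probability $1-O(n^{-2})$ all gaps and residuals satisfy

$$g_{v,j}>n^{-10}s_{v,j+1}\ge n^{10}\tau^{2j+4},\qquad R_{v,j}\ge n^{-10}s_{v,j}. \tag{4.1}$$

For the upper bounds put $r_j=(3m)^j\le n^2$. Suppose that $n^{-10}s_{v,j}\le R_{v,j}\le r_js_{v,j}$ for all $v$ of level at least $j$. Consider one problem $(v,j)$, and write $a=r_js_{v,j+1}$.

For a power of two $x\in[2a,R_{v,j}]$, say that item $b$ has type $x$ if $x/4<u_b\rho_b\le x/2$. Its weight then lies in $(x/4,x]$. The required value of $u_b$ lies between $\tau^3/2$ and $n^{12}\tau$, so each item has type $x$ with probability at least $1/(80\log n)$, independently of the other items. There are $O(\log n)$ types, and $m/(\log n)^2\to\infty$. With conditional probability $1-O(n^{-3})$, every type therefore occurs at least four times.

As long as the remaining capacity is at least $4a$, it lies in some interval $[x,2x)$, and we take an item of type $x$. At most four items of each type are used, and less than $4a$ of the capacity is left. The weight of an item exceeds its profit by at most $2a$. The optimal set thus satisfies

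$$R_{v,j+1}\le c_{v,j}\le(4+2m)a\le r_{j+1}s_{v,j+1}.$$

Induction and a union bound, together with (4.1), prove the lemma. □

The sum of all costs has the form

$$\sum_{v,j}c_{v,j}=\sum_vl(v)y_v-\psi^{\mathrm T}z,$$

where $|\psi_b|\le2Dn^{-3}$. Define $\bar M$ by the equations

$$w_v=q_v-z_v-\sum_{b\text{ child of }v}\alpha_bz_b,\qquad w_0=q_0-z_0+\psi^{\mathrm T}z. \tag{4.2}$$

Let $E$ be any matrix with entries at most $\xi=\tau^5$ in absolute value, and put $M=\bar M+E$. All principal submatrices of $M$ are nonsingular by column diagonal dominance.

For good $y$, extend $z=z(y)$ by $z_0=0$ and define

$$q_v(y)=y_v-(Ez)_v,\qquad q_0(y)=-\psi^{\mathrm T}z-(Ez)_0. \tag{4.3}$$

Then $z$ solves LCP$(q(y),M)$, with $w_v=\rho_v-z_v$ and $w_0=0$.

**Lemma 4.3.** *Let $y$ be good. In every basis that solves LCP$(q(y),M)$, the variables $z_b$ of level below $D$ are exactly those selected by the greedy vector.*

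**Proof.** Let $z'$ be a solution in such a basis. Put $\Delta=\|z'-z\|_1$, $\zeta=2n\xi\Delta$ and $y_v'=q_v(y)+(Ez')_v$. Then $|y_v'-y_v|\le\xi\Delta$.

Define $R',\rho',c'$ from $(y',z')$. By (4.2), $\rho_v'=z_v'+w_v'\ge0$. So $z_v'$ equals $\rho_v'$ if the basis contains the variable $z_v$, and zero otherwise. All $R'$ and $c'$ are nonnegative. Row 0 gives

$$z_0'+\sum c_{v,i}'\le\sum c_{v,i}+(nD+1)\xi\Delta\le\sum c_{v,i}+n\zeta.$$

Suppose that $j<D$ is the lowest level at which the selections differ. Below this level, $|z_b'-z_b|\le|\rho_b'-\rho_b|$. Every node has at most one parent and $\alpha_b\le1/2$, so

$$\sum_{l(v)\le j}|\rho_v'-\rho_v|\le\zeta.$$

It follows that $|R_{v,i}'-R_{v,i}|\le\zeta$ for $i\le j$, and $|c_{v,i}'-c_{v,i}|\le2\zeta$ for $i<j$. Therefore

$$z_0'+\sum_v\sum_{i\ge j}c_{v,i}'\le\sum_v\sum_{i\ge j}c_{v,i}+3n\zeta. \tag{4.4}$$

We first bound $\Delta$. For $l(v)>j$ we have $z_v'\le c_{v,l(v)-1}'$. By (4.4) and the goodness of $y$,

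$$\Delta\le2n^3\tau^{2j}+n^3\tau^{2j+2}+(3n+2)\zeta.$$

The last term is at most $\Delta/4$. Hence $\Delta\le4n^3\tau^{2j}$ and $n\zeta\le\tau^{2j+4}$.

Now evaluate the set that the basis selects from $\Gamma(v,j)$ in the original knapsack problem. Since $R_{v,j+1}'\ge0$, its weight is at most $R_{v,j}+2\zeta$. The gap property gives $c_{v,j}'\ge c_{v,j}-2\zeta$ for every $v$. For at least one $v$ it gives an additional term $n^{10}\tau^{2j+4}$ on the right. Substitution in (4.4) yields

$$n^{10}\tau^{2j+4}\le\sum_v\sum_{i>j}c_{v,i}+5n\zeta\le(n^3+5)\tau^{2j+4},$$

a contradiction. □

**Proof of Theorem 2.2.** Fix the coefficients and $E$ for the moment. For good $y$, let $\Psi(y)$ consist of the node components of $q(y)$. This map changes each component by at most $n\xi$. On a set where the greedy selection is constant, $z(y)$ is linear in $y$, with $\ell_1$ operator norm at most 2. There $\Psi$ is the restriction of a nonsingular linear map with determinant $1+O(n^2\xi)$.

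The map $\Psi$ is injective. Indeed, suppose that $\Psi(y)=\Psi(\tilde y)$ and $q_0(y)\ge q_0(\tilde y)$. Then $z(\tilde y)$ also solves LCP$(q(y),M)$. By Lemma 4.3 the two greedy selections agree, and so $y=\tilde y$.

Since the sides of $Q$ have length at least $\tau$, the image of the good set thus occupies the same fraction of $Q$ as the good set itself, up to $o(1)$. This remains true after a translation by at most $\xi$ in each component.

Choose the coefficients at random as above. Choose the components $\bar q_v$ at the non-root nodes uniformly in the corresponding sides of $Q$. Let $\mathscr F$ have matrix $\bar M$ and these fixed components, while $q_0$ and the $d-1$ root components range over $[-1,1]$. For $\sigma=n^{-101}$, all entries of $\sigma G$ are at most $\xi$ in absolute value with probability $1-o(1)$.

Let $Y$ be the set of $t\in[0,\tau]^{d-1}$ such that the vector with root components $t$ and the perturbed non-root components lies in the image of $\Psi$. By Lemma 4.2 and Fubini's theorem, the expected volume of $Y$ is $(1-o(1))\tau^{d-1}$. Hence its volume is at least $\tau^{d-1}/2$ with probability $1-o(1)$. By averaging, we can fix the coefficients and $\bar q$ so that this holds with probability $1-o(1)$ over $G$ alone.

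Each $t\in Y$ corresponds to a good $y$. Since $|q_0(y)|\le1/2$, the solvable problem LCP$(q(y),M)$ belongs to $\mathscr F+\sigma G$.

Consider the points $t$ with a given greedy selection. The vector $z(y)$ is determined by the selected rows, none of which is a root, so it does not depend on $t$. At each root, $w_v$ therefore equals $t_v$ plus a constant, and it lies in $[0,n^2\tau^{2D}]$. These points have volume at most $(n^2\tau^{2D})^{d-1}$.

By Lemma 4.3, different selections require different bases. We conclude that

$$\beta(\mathscr F+\sigma G)\ge\tfrac12\,n^{(40D-22)(d-1)},$$

which exceeds the stated bound for large $D$. □

## 5. Some examples

The first example returns to the application that motivated [8]. The iterates of a sequential method depend on the perturbation, so we place all possible linearizations in one family.

**Example 5.1.** Consider the nonlinear complementarity problem for

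$$F(z)=Mz+q+\varphi(z),$$

where $\varphi$ depends only on $z_1,\dots,z_d$ and has a Lipschitz continuous derivative. Its linearization at $y$ has data

$$\big(M+\varphi'(y),\ q+\varphi(y)-\varphi'(y)y\big).$$

As $(y_1,\dots,y_d)$ ranges over a fixed cube, these data form a Lipschitz family with $d$ parameters. Scale $F$ so that their entries lie in $[-1,1]$. Adding $\sigma G$ to $(M,q)$ adds $\sigma G$ to every linearization.

Corollary 2.1 thus bounds the length of one list of bases that solves all solvable linearizations over this cube. The list serves every starting point and every step length rule, for as many iterations as the first $d$ components remain in the cube.

The second example shows that the perturbation of the matrix is needed in Theorem 2.1.

**Example 5.2.** Let $n=2k$, with variables $x_1,u_1,\dots,x_k,u_k$ and parameter $t\in[0,1]$. The expressions complementary to $x_1$, $u_i$ and $x_{i+1}$ are

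$$x_1-t,\qquad u_i-x_i+\tfrac12,\qquad x_{i+1}-3x_i+6u_i+\tfrac14.$$

The matrix is triangular with unit diagonal, so every right-hand side has a unique solution. Change each constant by at most $1/200$. Then $x_{i+1}$ is a continuous function of $x_i$ that lies within $7/200$ of

$$\max\{0,\ 3\min(x_i,1-x_i)-\tfrac14\}.$$

The images of both $[0.1,0.45]$ and $[0.55,0.9]$ under this function contain $[0.1,0.9]$. On the first interval the complement of $u_i$ is positive, and on the second $u_i$ is positive. All $2^k$ combinations therefore occur as $t$ varies, and $2^k$ bases are needed. Dividing the data by 6 brings all entries into $[-1,1]$.

Two questions remain open. For one parameter we have the upper bound of Corollary 2.1, but we do not know whether a polynomial bound holds. The list in the proof of Theorem 2.1 is obtained by examining all bases, and we have not determined how quickly such a list can be computed.
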